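\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{\Large\bf Small Minipatches Determine Shapley Importance Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minipatch methods rank $M$ features using models that each see only $m\ll M$ of them. We ask when such small views determine the importance ranking of the full problem. We answer this for Shapley importance, with dependent features and no assumption on the regression function. Suppose the conditional correlation operators of the features have largest eigenvalue at most $\kappa$, as they do for Gaussian copulas with condition number $\kappa$. Then ensembles of size-$m$ minipatches recover every Shapley importance to within $4(\kappa/m)^{1/\kappa}$, whatever the dimension. For discrete features, it follows that the top $k$ features can be ranked at any fixed resolution $\Delta$ with polynomial time and sample size. For integer $\kappa$ we prove matching lower bounds: the required minipatch size is $\Theta(\Delta^{-\kappa})$ and the sample complexity is $M^{\Theta(\Delta^{-\kappa})}$. In contrast, ranking by leave-one-covariate-out importance needs exponentially many samples even for independent features. The main tool is a monotonicity formula for explained variance as a function of the feature sampling rate. It takes the place of the ANOVA decomposition when features are dependent.
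\end{abstract}

\section{Introduction}

The importance of a feature depends on which other features are present. A genetic variant may matter only in combination with others, or it may be redundant given its neighbors. Shapley importance accounts for both effects by averaging a feature's contribution over subsets of all sizes \cite{owen14,song,covert}. A typical subset in this average contains a constant fraction of the $M$ features. Regression on that many features, without structural assumptions, needs a sample that is exponential in $M$. One might expect that ranking the features needs the same.

Minipatch methods take the opposite view. Chen, Tang and Allen \cite{cta} rank the top $k$ features by aggregating fits on small random subsets, using as few as ten features out of thousands. Their guarantees assume that a minipatch tends to order features as the full problem does, and they identify strong correlation as an open challenge. This leaves a basic question unanswered. \emph{When do small minipatches contain the information needed to rank the features of the full problem, and how large must they be?}

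\subsection{Our Contributions}

We answer this question for Shapley importance. Our assumptions concern only the law of the features. The regression function may be dense, non-smooth and of arbitrarily high interaction order.

First, we prove a monotonicity formula for the variance explained by a random subset of features (Theorem~\ref{thm:mono}). It shows that a signal invisible to all small minipatches stays almost invisible until nearly all features are present. Second, we deduce that minipatch ensembles recover all Shapley importances with an error that does not depend on $M$ (Theorem~\ref{thm:local}). Third, we give a ranking algorithm with polynomial time and sample complexity at every fixed resolution (Theorem~\ref{thm:rank}). To our knowledge, this is the first such guarantee for a general class of dependent designs and an unrestricted regression function. Finally, we prove that the minipatch size and the exponent of the sample size have the optimal order for integer $\kappa$ (Theorem~\ref{thm:lower}). The same construction separates Shapley importance exponentially from leave-one-covariate-out (LOCO) importance.

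\subsection{Related Works}

\paragraph{Minipatch Learning}
Minipatches have been used for feature selection \cite{yao,liu}, inference \cite{gan,cheng} and ranking \cite{cta}. The inferential results concern the importance of a feature to the fitted ensemble. The selection and ranking results assume that important features are visible within minipatches, or they work in specific models. Liu and Zheng \cite{liu} analyze a correlated linear example and leave general correlation open. Our target is a population quantity that refers neither to a learner nor to a minipatch size.

\paragraph{Shapley Importance}
For independent features, Owen \cite{owen14} showed that each ANOVA component shares its variance equally among its members. Discarding interactions of order above $m$ therefore changes each importance by at most $1/(m+1)$. Dependence is a main reason to use Shapley importance \cite{owen17}, and under dependence this argument fails. Generalized ANOVA decompositions exist \cite{hooker,chastaing}, but their components are not mutually orthogonal and are not preserved by conditional expectation. Existing estimators assume that the subset regressions can be learned accurately \cite{williamson}, have rates whose exponent degrades with dimension \cite{broto}, or are consistent in fixed dimension \cite{benard}. Verdinelli and Wasserman \cite{verdinelli} compare Shapley and LOCO importance and question the advantages of the former. Our results identify one such advantage.

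\paragraph{Spectral Independence}
Our main assumption is the spectral independence condition of Anari, Liu and Oveis Gharan \cite{alo}, written for general feature spaces. The case $m=1$ of our decay bound is essentially the local-to-global variance bound of Alev and Lau \cite{alevlau}; see also \cite{clv}. We bound cross terms by Garland's method, as in \cite{ko,alevlau}. Functions orthogonal to several low levels are studied in \cite{ko,ddfh,gll,gk}. The approximate Fourier decompositions in these works need dependence that is very small in terms of the number of coordinates, and Gotlib and Kaufman \cite{gk} refine the one-step bound for general local spectral expanders. We need a decay exponent that grows linearly with the level, uniformly in the dimension, at any fixed $\kappa$. We are not aware of an earlier bound of this kind. Our proof tracks a logarithmic derivative, an idea taken from Almgren's frequency function in the theory of unique continuation \cite{almgren,garofalo}. Learning by low-order approximation goes back to Linial, Mansour and Nisan \cite{lmn}.

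\section{Shapley Importance Ranking from Minipatches}

\subsection{Problem Setup}

Let $X=(X_1,\dots,X_M)$ be a vector of features and let $Y$ be a response with $\E Y^2\le1$. Norms and inner products are those of $L^2$. For $S\subseteq[M]$, let $P_Sg=\E[g\mid X_S]$ and $v(S)=\|P_SY\|^2$. The best predictor based on $X_S$ has risk $\E Y^2-v(S)$. We write $\E_q$ for expectation over a random set $S$ that contains each feature independently with probability $q$. By the multilinear formula for the Shapley value \cite{gowen}, the \emph{Shapley importance} of feature $j$ is
\begin{equation}\label{eq:shapley}
\phi_j=\int_0^1\E_q\big[v(S\cup j)-v(S\setminus j)\big]\,dq .
\end{equation}
This is also called the Shapley effect, or the SAGE value under squared loss. Equivalently, $\phi_j=\ip{Y}{A_jY}$, where
\[
A_j=\int_0^1\E_q\big[P_{S\cup j}-P_{S\setminus j}\big]\,dq .
\]
For a model $g$, the function $A_jg$ is its conditional SHAP attribution \cite{lundberg}, and we put $\phi_j(g)=\ip{g}{A_jg}$. The LOCO importance of feature $j$ is $v([M])-v([M]\setminus j)$.

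A ranking is \emph{$\Delta$-accurate} if it places $i$ ahead of $j$ whenever $\phi_i\ge\phi_j+\Delta$. If the $k+1$ largest importances are separated by $\Delta$, such a ranking gives the top $k$ features in the correct order.

A \emph{minipatch ensemble} on $S$ is a sum $\sum_Fg_F(X_F)$ of square-integrable functions, over sets $F\subseteq S$ with $|F|\le m$. Let $\A_m(S)$ be the space of these sums, and define
\[
v_m(S)=\sup_{g\in\A_m(S)}\big\{2\ip Yg-\|g\|^2\big\}.
\]
Then $v(S)-v_m(S)$ is the squared distance from $P_SY$ to $\A_m(S)$. Let $\phi_j^{(m)}$ be given by \eqref{eq:shapley} with $v_m$ in place of $v$. Expanding $\|g\|^2$ shows that $\phi_j^{(m)}$ depends only on the laws of $(X_F,Y)$ for $|F|\le m$ and of $X_F$ for $|F|\le2m$.

\subsection{Motivation}

Two things can go wrong when features are ranked from minipatches.

First, the information may be present but poorly weighted. Take independent random signs and $Y$ proportional to $X_1X_2+X_3/10$. Feature $1$ is fifty times as important as feature $3$. Yet it looks like noise unless its minipatch also contains feature $2$, which has probability $(m-1)/(M-1)$. For large $M$, a plain average over minipatches favors feature $3$. This is repaired by fitting the ensemble jointly, as in the definition of $v_m$.

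Second, the information may be absent. Let $X_2,\dots,X_M$ be secret shares of a random sign $B$, so that any half of them reveal $B$ and fewer reveal nothing. Let $X_1$ be an independent sign and put $Y=X_1B$. Every minipatch with fewer than half of the shares is independent of $Y$, while $\phi_1$ is about $1/2$. No method of aggregation repairs this.

In the second example, explained variance jumps as the sampling rate crosses $1/2$. Our task is to show that a simple condition on the features rules out such behavior for every response.

\subsection{Ranking with Jointly Fitted Minipatches}

Suppose each feature takes finitely many values. Then $\A_m(S)$ is spanned by the indicators $\mathbf 1\{X_F=z\}$. Let $\hat f_S$ be a least squares fit in this space, clipped to $[-1,1]$. Its normal equations involve only minipatches of at most $2m$ features. Algorithm~\ref{alg} inserts these fits into the usual subset sampling estimator \cite{covert,williamson}. It makes no attempt to learn the full regression function.

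\begin{algorithm}
\caption{Shapley Ranking with Jointly Fitted Minipatches}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Minipatch size $m$; $L$ training blocks and $L$ test blocks, each of $n$ i.i.d.\ observations
\FOR{$\ell\in[L]$}
\FOR{each $(x,y)$ in test block $\ell$}
\STATE Draw $q$ uniformly from $[0,1]$, then draw $S\subseteq[M]$ at rate $q$
\STATE For each $j$, fit $\hat f_{S\cup j}$ and $\hat f_{S\setminus j}$ on training block $\ell$
\STATE For each $j$, record $(y-\hat f_{S\setminus j}(x))^2-(y-\hat f_{S\cup j}(x))^2$
\ENDFOR
\STATE $\hat\phi_j^{\ell}\gets$ the average of the $n$ values recorded for feature $j$
\ENDFOR
\RETURN the features in decreasing order of $\hat\phi_j=\operatorname{median}_\ell\hat\phi_j^{\ell}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

For $i\notin T$, an \emph{innovation of feature $i$ given $T$} is a square-integrable function $g_i(X_i,X_T)$ with $P_Tg_i=0$. It represents something that feature $i$ adds to the features in $T$.

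\begin{assumption}\label{as:si}
\textbf{Bounded Conditional Correlation.} There is a constant $\kappa\ge1$ such that, for every $T\subseteq[M]$ and all innovations $(g_i)_{i\notin T}$ given $T$,
\[
\Big\|\sum_{i\notin T}g_i\Big\|^2\le\kappa\sum_{i\notin T}\|g_i\|^2 .
\]
\end{assumption}

Independent features have $\kappa=1$. For binary features, the assumption says that every conditional correlation matrix has largest eigenvalue at most $\kappa$, which is $(\kappa-1)$-spectral independence. There is no condition on the smallest eigenvalue, so exact duplicates are allowed. Informally, no piece of information is repeated more than $\kappa$ times.

A stronger condition gives a faster rate. For $i\ne j$, let $\rho_{ij}$ be the smallest nonnegative number such that $\ip{g_i}{g_j}\le\rho_{ij}\|g_i\|\|g_j\|$ for all innovations of $i$ and $j$ given any common set $T$.

\begin{assumption}\label{as:sum}
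\textbf{Summable Conditional Correlation.} All $\rho_{ij}<1$, and for every $i$,
\[
\sum_{j\ne i}\rho_{ij}\,\frac{1+\rho_{ij}}{1-\rho_{ij}}\le\Lambda .
\]
\end{assumption}

This excludes duplicates, and it implies Assumption~\ref{as:si} with $\kappa=1+\Lambda$. Neither $\kappa$ nor $\Lambda$ needs to be small. We treat both cases together by defining, for $m\ge1$,
\begin{equation}\label{eq:eps}
(\eps_m,p)=
\begin{cases}
\big((\kappa/m)^{1/\kappa},\ \kappa\big)&\text{under Assumption~\ref{as:si}},\\
\big(4^{\Lambda}/m,\ 1\big)&\text{under Assumption~\ref{as:sum}}.
\end{cases}
\end{equation}

\begin{theorem}[Monotonicity formula]\label{thm:mono}
Let $h\in L^2$, and let $J,U\subseteq[M]$ be disjoint. Put $V(q)=\E\|P_{J\cup S}h\|^2$, where $S\subseteq U$ is sampled at rate $q$. If $V$ is not identically zero, define $\nu(q)=qV'(q)/V(q)$ on $(0,1)$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:si}, $\nu(q)(1-q)^{1-\kappa}$ is nondecreasing.
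\item[(b)] Under Assumption~\ref{as:sum}, $\nu(q)\,q^{\Lambda}$ is nondecreasing.
\item[(c)] Under either assumption, if $P_{J\cup S}h=0$ for all $S\subseteq U$ with $|S|<m$, then
\[
V(q)\le\exp\Big\{-\Big(\frac{1-q}{\eps_m}\Big)^{p}\Big\}\,\|h\|^2\qquad\text{for all }q\in[0,1].
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mono}. A pure interaction of order $r$ among independent features has $V(q)\propto q^r$ and $\nu\equiv r$. Thus $\nu(q)$ is the effective interaction order at sampling rate $q$. The theorem limits how fast this order can fall as more features are sampled, and so it excludes the jump in the secret sharing example.

We now state the main result.

\begin{theorem}[Small minipatches suffice]\label{thm:local}
Under either assumption, the following hold for every response with $\E Y^2\le1$, every $m\ge1$ and every feature $j$.
\begin{enumerate}
\item[(a)] $|\phi_j-\phi_j^{(m)}|\le4\eps_m$.
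\item[(b)] Let $f=\E[Y\mid X]$, and let $f_m$ be its projection onto the closure of $\A_m([M])$. Then
\[
\Big|\sqrt{\phi_j}-\sqrt{\phi_j(f_m)}\Big|\le\sqrt{\eps_m}\,\|f-f_m\|
\qquad\text{and}\qquad
\|A_jf-A_jf_m\|\le\sqrt{\eps_m}\,\|f-f_m\| .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:local}. By part (a), two distributions that satisfy the assumption and agree on all minipatches of $2m$ features have Shapley importances within $8\eps_m$ of each other. Part (b) concerns a single model. The best minipatch ensemble may predict poorly, but its importances and its SHAP attributions are always close to those of the true regression function. The second inequality also covers rankings by mean absolute SHAP value.

\begin{theorem}[Ranking in polynomial time]\label{thm:rank}
Suppose that either assumption holds, that each feature takes at most $a$ values, and that $|Y|\le1$. Let $\Delta,\delta\in(0,1)$. Choose $m$ with $\eps_m\le\Delta/1024$ and put $d=(1+aM)^m$. Run Algorithm~\ref{alg} with
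\[
n=\big\lceil C\,d\,\Delta^{-2}\ln(d/\Delta)\big\rceil
\qquad\text{and an odd}\qquad L\ge8\ln(M/\delta),
\]
where $C$ is a universal constant. With probability at least $1-\delta$, we have $|\hat\phi_j-\phi_j|<\Delta/2$ for all $j$, so the ranking is $\Delta$-accurate. The algorithm uses $N=2nL$ observations and time polynomial in $N$.
\end{theorem}

The proof is in Appendix~\ref{app:rank}. For fixed $a$, $\delta$ and $\kappa$, the cost is $M^{O(\Delta^{-\kappa})}$. Under Assumption~\ref{as:sum} with fixed $\Lambda$, it is $M^{O(1/\Delta)}$. The algorithm needs a bound on $\kappa$ or $\Lambda$ and no other knowledge of the law of $X$. The next result shows that the orders of these exponents cannot be improved, even if that law is known and computation is free.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\kappa\ge1$ be an integer, let $b=\lfloor(M-2)/\kappa\rfloor$, and let $1\le m\le b$. There is a law of $X$ on $\{\pm1\}^M$ that satisfies Assumption~\ref{as:si}, is uniform when $\kappa=1$, and has the following properties for responses in $\{\pm1\}$.
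\begin{enumerate}
\item[(a)] There are two responses that give the same law of $(X_F,Y)$ for every $|F|\le m$, such that $\phi_1-\phi_2\ge\frac12m^{-1/\kappa}$ for one and $\phi_2-\phi_1\ge\frac12m^{-1/\kappa}$ for the other.
\item[(b)] Suppose $\binom bm\ge1000$. Consider any procedure that orders features $1$ and $2$ correctly with probability at least $2/3$ whenever $|\phi_1-\phi_2|\ge\frac1{18}m^{-1/\kappa}$. It needs
\[
N>\frac14\binom bm^{1/2}
\]
observations. The same bound holds for ordering LOCO importances that differ by at least $1/9$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $\kappa\ge2$, the better of the two features is at least twice as important as any other feature, so the bounds already apply to finding the top feature. We record three consequences.
\begin{itemize}
\item For fixed integer $\kappa$, small $\Delta$ and large $M$, a $\Delta$-accurate ranking requires minipatches of size $\Theta(\Delta^{-\kappa})$ and $M^{\Theta(\Delta^{-\kappa})}$ observations.
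\item Take $\kappa=1$ and $m=\lfloor b/2\rfloor$. Ranking by LOCO importance at resolution $1/9$ needs $2^{M/2-O(\log M)}$ observations, although the features are independent.
\item Take $\kappa=\lceil\log_2M\rceil$ and $m=\lfloor b/2\rfloor$. Ranking by Shapley importance at resolution $1/36$ needs $2^{\Omega(M/\log M)}$ observations. Even logarithmic redundancy thus destroys the polynomial guarantee.
\end{itemize}

\section{Example Designs}

The assumptions hold, with constants free of $M$, in standard models of correlated features.

\begin{proposition}\label{prop:ex}
\leavevmode
\begin{enumerate}
\item[(a)] If the features form independent blocks of size at most $\kappa$, with arbitrary dependence inside blocks, then Assumption~\ref{as:si} holds.
\item[(b)] If each $X_i$ is a strictly increasing function of $Z_i$, and $Z$ is Gaussian with a covariance matrix of condition number at most $\kappa$, then Assumption~\ref{as:si} holds.
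\item[(c)] If $X$ is Gaussian with covariance $\Sigma_{ij}=\rho^{|i-j|}$ for some $0\le\rho<1$, then $\rho_{ij}\le\rho^{|i-j|}$.
\item[(d)] If $X$ is emitted by a finite hidden Markov chain with transition probabilities in $[c_1,c_2]$, where $c_1>0$, then $\rho_{ij}\le(1-c_1/c_2)^{|i-j|/2}$.
\end{enumerate}
In cases (c) and (d), Assumption~\ref{as:sum} holds with $\Lambda$ independent of $M$.
\end{proposition}

The proof is in Appendix~\ref{app:ex}. Case (c) is the correlated design in the simulations of \cite{cta}. Cases (a) and (d) are common models of linkage between genetic variants. Assumption~\ref{as:si} also covers the binary spin systems known to be spectrally independent, such as the hardcore model in its uniqueness regime \cite{alo}.

\section{Discussion}

We have shown that, under bounded conditional correlation, Shapley importance is determined to any fixed accuracy by minipatches of bounded size. It can therefore be ranked in polynomial time in problems where accurate prediction takes exponentially many samples. The price of dependence appears in the exponent: minipatches of size $1/\Delta$ suffice for independent features, and size $\Delta^{-\kappa}$ is needed when information can be repeated $\kappa$ times.

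The results have limits. They concern jointly fitted ensembles, and they do not extend to the plain rank averages of \cite{cta}. The sample sizes are large polynomials. Theorem~\ref{thm:lower} shows that this is unavoidable, so fine rankings with $N\ll M$ must rely on assumptions about the response. A factor shared by all features makes $\kappa$ grow with $M$, and we do not know which factor models admit a similar theorem. The optimal rate for non-integer $\kappa$ is open, as is the question of whether the rate $1/m$ holds for all well-conditioned Gaussian designs.

\appendix
\section{Proofs}

We use throughout that each $P_S$ is an orthogonal projection and that $P_SP_T=P_TP_S=P_T$ for $T\subseteq S$. In particular, $P_S-P_T$ is then an orthogonal projection.

\subsection{Auxiliary Lemmas}

Fix $h,J,U$ as in Theorem~\ref{thm:mono}. In this subsection all sets and indices lie in $U$, and sums over $i\ne j$ run over ordered pairs. Write
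\[
h_S=P_{J\cup S}h,\qquad u(S)=\|h_S\|^2,\qquad D_i^S=h_S-h_{S\setminus i},\qquad g_i^T=h_{T\cup i}-h_T ,
\]
for $i\in S$ and $i\notin T$. Each $g_i^T$ is an innovation given $J\cup T$. Define the cross term
\[
R(q)=\E_q\sum_{\substack{i,j\in S\\ i\ne j}}\ip{g_i^{S\setminus\{i,j\}}}{g_j^{S\setminus\{i,j\}}} .
\]
Differentiating the polynomial $V(q)=\E_qu(S)$ gives
\begin{align}
qV'(q)&=\E_q\sum_{i\in S}\|D_i^S\|^2,\qquad (1-q)V'(q)=\E_q\sum_{i\notin S}\|g_i^S\|^2,\label{eq:d1}\\
q^2V''(q)&=\E_q\sum_{\substack{i,j\in S\\ i\ne j}}\big[u(S)-u(S\setminus i)-u(S\setminus j)+u(S\setminus\{i,j\})\big].\label{eq:d2}
\end{align}
If $V$ is not identically zero, it is positive on $(0,1)$, because every set has positive probability there.

\begin{lemma}\label{lem:key}
For every law of $X$, if $V$ is not identically zero, then $q\nu'(q)\ge-R(q)/V(q)$ on $(0,1)$.
\end{lemma}

\begin{proof}
Let $i\ne j$ lie in $S$ and put $T=S\setminus\{i,j\}$. Both $g_i^T$ and $g_j^T$ are orthogonal to $h_T$, so
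\[
\ip{h_{S\setminus i}}{h_{S\setminus j}}=\ip{h_T+g_j^T}{h_T+g_i^T}=u(T)+\ip{g_i^T}{g_j^T}.
\]
Since $\ip{h_S}{h_{S\setminus i}}=u(S\setminus i)$, it follows that
\[
\ip{D_i^S}{D_j^S}=u(S)-u(S\setminus i)-u(S\setminus j)+u(T)+\ip{g_i^T}{g_j^T}.
\]
Put $D^S=\sum_{i\in S}D_i^S$. Summing over pairs and using \eqref{eq:d1} and \eqref{eq:d2},
\[
\E_q\|D^S\|^2=qV'+q^2V''+R .
\]
Moreover $\ip{h_S}{D_i^S}=\|D_i^S\|^2$, so $\E_q\ip{h_S}{D^S}=qV'$. The Cauchy--Schwarz inequality now gives
\[
(qV')^2\le V\cdot\big(qV'+q^2V''+R\big).
\]
Divide by $V^2$ and use the identity $q\nu'=(qV'+q^2V'')/V-\nu^2$.
\end{proof}

\begin{lemma}\label{lem:cross}
Under Assumption~\ref{as:si}, $R(q)\le(\kappa-1)\,q^2V'(q)/(1-q)$. Under Assumption~\ref{as:sum}, $R(q)\le\Lambda\,qV'(q)$.
\end{lemma}

\begin{proof}
For distinct $i,j\notin T$, the set $T\cup\{i,j\}$ is $q^2/(1-q)^2$ times as likely as $T$. Hence
\[
R(q)=\frac{q^2}{(1-q)^2}\,\E_q\Big[\Big\|\sum_{i\notin S}g_i^S\Big\|^2-\sum_{i\notin S}\|g_i^S\|^2\Big].
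\]
Assumption~\ref{as:si} and \eqref{eq:d1} bound the expectation by $(\kappa-1)(1-q)V'(q)$. This proves the first claim.

For the second, fix $S$ and distinct $i,j\in S$, and put $T=S\setminus\{i,j\}$. Abbreviate $g=h_S-h_T$, $g_i=g_i^T$, $g_j=g_j^T$, $\rho=\rho_{ij}$ and $s=\|g_i\|^2+\|g_j\|^2$. Both $g_i$ and $g_j$ are orthogonal projections of $g$. Thus
\[
s=\ip g{g_i+g_j}\le\|g\|\sqrt{(1+\rho)s},
\]
and so $\|g\|^2\ge s/(1+\rho)$. Since $D_i^S=g-g_j$ and $D_j^S=g-g_i$,
\[
\|D_i^S\|^2+\|D_j^S\|^2=2\|g\|^2-s\ge\frac{1-\rho}{1+\rho}\,s .
\]
Therefore
\[
\ip{g_i}{g_j}\le\frac{\rho s}2\le\rho\,\frac{1+\rho}{1-\rho}\cdot\frac{\|D_i^S\|^2+\|D_j^S\|^2}{2}.
\]
The sum over ordered pairs is at most $\Lambda\sum_{i\in S}\|D_i^S\|^2$. Take expectations and apply \eqref{eq:d1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mono}}\label{app:mono}

Lemmas~\ref{lem:key} and~\ref{lem:cross} give $\nu'\ge-(\kappa-1)\nu/(1-q)$ under Assumption~\ref{as:si}, and $\nu'\ge-\Lambda\nu/q$ under Assumption~\ref{as:sum}. These are statements (a) and (b).

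For (c), we may assume that $V$ is not identically zero. Only sets of size at least $m$ contribute to $V$, so it is a polynomial divisible by $q^m$. The limit of $\nu$ at $0$ is the order of vanishing of $V$, which is at least $m$.

Under Assumption~\ref{as:si}, part (a) gives $\nu(q)\ge m(1-q)^{\kappa-1}$. Under Assumption~\ref{as:sum}, part (a) with $\kappa=1+\Lambda$ gives $\nu\ge m2^{-\Lambda}$ on $(0,1/2]$. Part (b) then gives $\nu\ge m4^{-\Lambda}$ on $(0,1)$. In both cases, for $0<q<1$,
\[
\ln\frac{V(1)}{V(q)}=\int_q^1\frac{\nu(r)}r\,dr\ge\int_q^1\nu(r)\,dr\ge\Big(\frac{1-q}{\eps_m}\Big)^p .
\]
Finally $V(1)\le\|h\|^2$, and the endpoints follow by continuity. \qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

For $p\ge1$ we have $\int_0^\infty e^{-x^p}dx=\Gamma(1+1/p)\le1$. Put $\omega(x)=\exp\{-\frac12(x/\eps_m)^p\}$. This function is decreasing, and $\int_0^\infty\omega\le2^{1/p}\eps_m\le2\eps_m$.

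\paragraph{Part (b).}
Let $h=f-f_m$. Then $P_Fh=0$ whenever $|F|\le m$. Apply Theorem~\ref{thm:mono}(c) with $J=\{j\}$ and $U=[M]\setminus j$ to obtain
\[
\ip h{A_jh}\le\int_0^1\E_q\|P_{S\cup j}h\|^2\,dq\le\eps_m\|h\|^2 .
\]
The operator $A_j$ is an average of orthogonal projections, so $0\preceq A_j\preceq I$. Also $\phi_j=\phi_j(f)$. The first claim is therefore the triangle inequality for the seminorm $g\mapsto\ip g{A_jg}^{1/2}$. The second follows from $\|A_jh\|^2\le\ip h{A_jh}$.

\paragraph{Part (a).}
We first bound the approximation error on a fixed set. Let $J,U$ be disjoint with $|J|\le1$. Put $W_U(t)=\E\|P_{J\cup S}Y\|^2$, where $S\subseteq U$ is sampled at rate $t$. We claim that
\begin{equation}\label{eq:approx}
v(J\cup U)-v_m(J\cup U)\le2\int_0^1\omega(1-t)\,W_U'(t)\,dt .
\end{equation}

Let $h$ be the residual of $P_{J\cup U}Y$ after projection onto the closure of $\A_m(J\cup U)$. The left side of \eqref{eq:approx} equals $\|h\|^2=\ip hY$. We have $P_{J\cup S}h=0$ for all $S\subseteq U$ with $|S|<m$. By Theorem~\ref{thm:mono}(c), the curve $V$ of $h$ satisfies $\sqrt{V(t)}\le\omega(1-t)\|h\|$. Also $V(0)=0$ and $V(1)=\|h\|^2$.

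Give each feature of $U$ an independent uniform arrival time in $(0,1)$, and let $S_t$ be the set that has arrived by time $t$. Fix a partition $0=t_0<\dots<t_r=1$, and write $V_l=V(t_l)$ and $W_l=W_U(t_l)$. The projections
\[
Q_l=P_{J\cup S_{t_l}}-P_{J\cup S_{t_{l-1}}}
\]
satisfy $\sum_lQ_lh=h$. Moreover, $\E\|Q_lh\|^2=V_l-V_{l-1}$ and $\E\|Q_lY\|^2=W_l-W_{l-1}$. Hence
\[
\|h\|^2=\sum_l\E\ip{Q_lh}{Q_lY}\le\sum_l\sqrt{(V_l-V_{l-1})(W_l-W_{l-1})}.
\]
Use $V_l-V_{l-1}\le2\sqrt{V_l}\,(\sqrt{V_l}-\sqrt{V_{l-1}})$ and apply Cauchy--Schwarz to the sum:
\[
\|h\|^4\le2\sum_l\big(\sqrt{V_l}-\sqrt{V_{l-1}}\big)\cdot\sum_l\sqrt{V_l}\,(W_l-W_{l-1})
\le2\|h\|^2\sum_l\omega(1-t_l)(W_l-W_{l-1}).
\]
Refining the partition proves \eqref{eq:approx}.

Now take $J=\emptyset$ or $J=\{j\}$, and sample $U\subseteq[M]\setminus j$ at rate $q$. Let $e_J(q)$ be the expectation of the left side of \eqref{eq:approx}, and put $W=W_{[M]\setminus j}$. Sampling at rate $q$ and then at rate $t$ is sampling at rate $qt$, so $\E W_U(t)=W(qt)$. Substituting $r=qt$ and using $1-r/q\ge q-r$,
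\[
e_J(q)\le2\int_0^q\omega(1-r/q)\,W'(r)\,dr\le2\int_0^q\omega(q-r)\,W'(r)\,dr .
\]
The function $W$ is nondecreasing with values in $[0,1]$. Integrating over $q$ therefore gives
\begin{equation}\label{eq:avg}
0\le\int_0^1e_J(q)\,dq\le2\int_0^\infty\omega(x)\,dx\le4\eps_m .
\end{equation}
Since $\phi_j-\phi_j^{(m)}=\int_0^1e_{\{j\}}-\int_0^1e_\emptyset$, part (a) follows. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

We use the following special case of \cite[Theorem 11.3]{gyorfi}. Suppose $|Y|\le1$, and let $f^*$ be the regression function of $Y$ on a random vector. Let $\hat f$ be a least squares fit from $n$ i.i.d.\ observations over a linear space $\mathcal F$ of dimension at most $d$, clipped to $[-1,1]$. Then, for a universal constant $c$,
\begin{equation}\label{eq:ls}
\E\|\hat f-f^*\|^2\le\frac{c\,d\,(1+\ln n)}{n}+8\inf_{g\in\mathcal F}\|g-f^*\|^2 .
\end{equation}
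Each space $\A_m(S)$ has dimension at most $\sum_{r\le m}\binom Mra^r\le d$.

Fix $j$ and $\ell$, and condition on training block $\ell$. The risk of $\hat f_S$ is $\E Y^2-v(S)+e(S)$, where $e(S)=\|\hat f_S-P_SY\|^2$. The $n$ values recorded for feature $j$ are thus i.i.d., lie in $[-4,4]$, and have mean
\[
\phi_j+\int_0^1\E_q\big[e(S\setminus j)-e(S\cup j)\big]\,dq .
\]
Average over the training block, and apply \eqref{eq:ls} and then \eqref{eq:avg}. This yields
\[
\E|\hat\phi_j^\ell-\phi_j|\le\frac4{\sqrt n}+\frac{2c\,d\,(1+\ln n)}{n}+64\eps_m .
\]
The last term is at most $\Delta/16$. For large enough $C$, so is the sum of the first two. By Markov's inequality, $|\hat\phi_j^\ell-\phi_j|\ge\Delta/2$ with probability at most $1/4$.

The $L$ repetitions are independent. By Hoeffding's inequality, the median has error at least $\Delta/2$ with probability at most $e^{-L/8}\le\delta/M$. A union bound over $j$ proves the accuracy claim. The algorithm solves $2MnL$ least squares problems of size at most $n\times d$, and $M\le d\le n$, which gives the running time. \qed

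\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $X_1,X_2,B_1,\dots,B_b$ be independent uniform signs. The other features consist of $\kappa$ copies of each $B_i$, together with independent signs if any positions remain. Assumption~\ref{as:si} holds by Proposition~\ref{prop:ex}(a).

Consider a response with $\E[Y\mid X]=X_s\,h(B)$, where $s\in\{1,2\}$. Write $h=\sum_T\hat h(T)B_T$, with $B_T=\prod_{i\in T}B_i$. Feature $3-s$ has Shapley and LOCO importance zero. If $s\notin S$, then $v(S)=0$. If $s\in S$, then $v(S)$ is the sum of $\hat h(T)^2$ over those $T$ whose members all have a copy in $S$. At rate $q$, each $B_i$ has such a copy independently with probability $1-(1-q)^\kappa$. Therefore
\begin{equation}\label{eq:w}
\phi_s=\sum_T\hat h(T)^2\,w_{|T|},\qquad w_t=\int_0^1(1-x^\kappa)^t\,dx ,
\end{equation}
and the LOCO importance of feature $s$ is $\|h\|^2$. By Bernoulli's inequality,
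\begin{equation}\label{eq:wm}
w_m\ge\int_0^{m^{-1/\kappa}}(1-mx^\kappa)\,dx=\frac{\kappa}{\kappa+1}\,m^{-1/\kappa}\ge\tfrac12m^{-1/\kappa}.
\end{equation}
By symmetry and efficiency of the Shapley value, a copy of $B_i$ receives the fraction $(1-w_t)/(\kappa t)$ of each term $\hat h(T)^2$ with $i\in T$ and $|T|=t$. Since $w_t\ge1/(t+1)$, this fraction is at most $w_t/\kappa$. So every other feature has importance at most $\phi_s/\kappa$, as remarked after the theorem.

\paragraph{Part (a).}
Take $Y=X_sB_1\cdots B_m$. A set $F$ of at most $m$ features omits $X_s$ or omits all copies of some $B_i$ with $i\le m$. Hence $Y$ is uniform and independent of $X_F$, for both values of $s$. The claimed gap follows from \eqref{eq:w} and \eqref{eq:wm}.

\paragraph{Part (b).}
We use Ingster's second moment method \cite{ingster}. The same square-root barrier arises in the estimation of explained variance \cite{kong}. Let $D=\binom bm$, and let $z=(z_T)_{|T|=m}$ be standard Gaussian in $\mathbb R^D$. Define
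\[
G_z=D^{-1/2}\sum_{|T|=m}z_TB_T,\qquad h_z=\psi(G_z),\qquad\psi=2\Phi-1,
\]
where $\Phi$ is the standard normal distribution function. Let $Y\in\{\pm1\}$ have conditional mean $X_sh_z(B)$. The function $\psi$ is odd and $1$-Lipschitz. Hence $z\mapsto h_z$ is odd and $D^{-1/2}$-Lipschitz as a map into $L^2$.

We first show that the gap is usually large. Let $H=\big(\sum_{|T|=m}\hat h_z(T)^2\big)^{1/2}$, so that $\ip{h_z}{G_z}\le H\|G_z\|$. For a standard normal variable $Z$,
\[
\E_z\ip{h_z}{G_z}=\E[Z\psi(Z)]=\E\psi'(Z)=\pi^{-1/2},\qquad \E_z\|G_z\|^2=1 .
\]
Cauchy--Schwarz gives $\E H^2\ge1/\pi$. The Gaussian Poincar\'e inequality gives $\Var H\le1/D\le10^{-3}$, so $\E H\ge0.56$. By Chebyshev's inequality, $H\ge1/3$ with probability at least $0.98$. On this event $\phi_s\ge m^{-1/\kappa}/18$, and the LOCO importance of feature $s$ is at least $1/9$.

Next we show that $s$ cannot be identified. Let $\mathbf Q_s$ be the law of $N$ observations, averaged over $z$. Let $\mathbf Q_0$ be their law when $Y$ is uniform and independent of $X$. For fixed $z$, one observation has likelihood ratio $1+YX_sh_z(B)$. With $z'$ an independent copy of $z$,
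\[
1+\chi^2(\mathbf Q_s\,\|\,\mathbf Q_0)=\E\big(1+\ip{h_z}{h_{z'}}\big)^N\le\E\exp\big(N\ip{h_z}{h_{z'}}\big)\le\exp\Big(\frac{N^2}{2D}\Big).
\]
The last step is Gaussian concentration: for fixed $z'$, the inner product has mean zero and is $D^{-1/2}$-Lipschitz in $z$.

Suppose $N\le\sqrt D/4$. Then each $\mathbf Q_s$ is within total variation distance $\frac12(e^{1/32}-1)^{1/2}<0.09$ of $\mathbf Q_0$. For uniformly random $s$, no procedure identifies $s$ with probability above $0.59$. A procedure as in the statement would do so with probability at least $0.98\cdot\frac23>0.65$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

In each case it suffices to prove the required inequality conditionally on $X_T$ and then take expectations.

\paragraph{Part (a).}
The blocks remain independent given $X_T$, so innovations from different blocks are orthogonal. Within a block, apply Cauchy--Schwarz.

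\paragraph{Part (b).}
We may take $X=Z$. The conditional covariance is a Schur complement, so its spectrum lies between the extreme eigenvalues of the original covariance. The conditional correlation matrix $K$ therefore satisfies $K\preceq\kappa I$. Expand each $g_i$ in the orthonormal Hermite polynomials of its conditionally standardized coordinate, and let $c_r$ be the vector of coefficients of degree $r$. Then
\[
\E\Big[\Big(\sum_ig_i\Big)^2\,\Big|\,X_T\Big]=\sum_{r\ge1}c_r^\top K^{\circ r}c_r ,
\]
where $K^{\circ r}$ is the entrywise power. By the Schur product theorem, $\kappa I-K^{\circ r}=(\kappa I-K)\circ K^{\circ(r-1)}\succeq0$. The right side is thus at most $\kappa\sum_r\|c_r\|_2^2=\kappa\sum_i\E[g_i^2\mid X_T]$.

\paragraph{Part (c).}
By the same Hermite expansion, it is enough to bound the conditional linear correlation. Given $X_T$, the remaining coordinates form independent Gaussian Markov segments. Within a segment, correlations multiply along neighboring pairs.

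Suppose $i,i+1\notin T$, and let $i+1+r$ be the first index of $T$ to their right. In the regression of $X_{i+1}$ on $(X_i,X_T)$, the coefficient of $X_i$ is
\[
\rho\,\frac{1-\rho^{2r}}{1-\rho^{2r+2}}\in[0,\rho].
\]
It equals $\rho$ if there is no such index. The same bound holds for the regression in the opposite direction. The conditional correlation of the pair is the geometric mean of these two coefficients, so it is at most $\rho$.

\paragraph{Part (d).}
Let $Z$ be the hidden chain and put $\alpha=c_1/c_2$. Given $X_T$, the chain is still Markov. Its transition probabilities are proportional to $Q(z,z')\beta(z')$, where $Q$ is the original kernel and $\beta$ is the likelihood of the observations from that step onward. Each conditional kernel therefore has the form $\alpha\mu+(1-\alpha)Q'$, where $\mu\propto\beta$ does not depend on $z$ and $Q'$ is a Markov kernel.

Let $\lambda$ be the conditional law of $Z_i$. For any function $g$, with all moments taken conditionally on $X_T$,
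\[
\Var\E[g(Z_{i+1})\mid Z_i]=(1-\alpha)^2\Var_\lambda(Q'g)\le(1-\alpha)^2\Var_{\lambda Q'}(g)\le(1-\alpha)\Var g(Z_{i+1}).
\]
The last step holds because the law of $Z_{i+1}$ is a mixture that gives weight $1-\alpha$ to $\lambda Q'$. By iteration, functions of $Z_i$ and $Z_j$ have conditional correlation at most $(1-\alpha)^{|i-j|/2}$. The emissions are independent given $Z$, so the same bound holds for functions of $X_i$ and $X_j$. \qed

\end{document}
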